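# On minimax rates and dimension reduction for the functional Weibull tail-coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the tail-coefficient of a conditional Weibull tail-distribution when this coefficient and the log-scale belong to two bounded, separable classes of functions containing the constants. The loss is the mean absolute error, the covariate distribution is unrestricted, and a uniform second-order condition of index $\rho<0$ is assumed. When the log-scale class is convex, we express the exponent of $\log n$ in the minimax risk through $\rho$ and the fat-shattering dimensions of the two classes. For bounded curves, if both functions follow a Lipschitz index model, the risk is asymptotically the same as without covariate, constant included. If only the tail-coefficient does, and the log-scale is a Lipschitz function of a Hölder curve, we obtain the exact order of the risk, which has five regimes.

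**Keywords** – Conditional Weibull tail-coefficient, functional data, single-index model, minimax risk, fat-shattering dimension, frailty.

**AMS Subject classifications** – 62G32, 62G05, 62C20, 62R10.

## 1 Introduction

A distribution has a Weibull tail when its upper quantile of order $e^{-t}$ can be written as

$$q(e^{-t})=t^{\theta}\ell(t),\tag{1}$$

with $\theta>0$ and $\ell$ slowly varying at infinity. The Weibull tail-coefficient $\theta$ governs extrapolation beyond the sample. Estimators are studied for instance in [7, 11], and lower bounds in [4]. Under a second-order condition of index $\rho<0$, the typical error is of order $(\log n)^{\rho}$.

When a covariate $X$ is observed together with the response $Y$, both $\theta$ and $\ell$ depend on it. Kernel methods for a finite-dimensional covariate are studied in [5, 6]. Gardes and Girard [10] treat a functional covariate. They recover the unconditional rate at a fixed point under Lipschitz conditions, provided that $\rho\ge-1$ and that the small ball probabilities of $X$ do not decay too fast. They observe that their estimator is sensitive to the dimension and to the semi-metric. They suggest single-index models as a remedy, and note that the corresponding theory is missing.

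Several dimension reduction methods for extremes have appeared since, see [1, 9, 22, 23] for vector covariates and [12] for curves and a heavy-tailed response. For Pareto-type tails, it is enough to impose an index structure on the tail index [23, Remark 1]. Indeed, mixing over a bounded scale leaves that index unchanged. Weibull tails behave differently: mixing a Weibull distribution over a positive stable frailty gives a Weibull distribution with another shape [14]. The part of the scale that cannot be learned may thus be confused with $\theta$. To our knowledge, it is not known which structural assumptions remove the effect of the dimension in this setting.

We address this question for general structural assumptions. Suppose that $\theta(\cdot)$ belongs to a bounded class $\Theta$ and that the log-scale belongs to a bounded convex class $\mathcal B$. Each class has a resolution exponent $\kappa\in[0,\infty]$, defined in Section 2. For bounded curves, it is infinite for Lipschitz index models. For Lipschitz functions of Hölder curves, it equals the smoothness of the curves. Under a uniform second-order condition and mild conditions on the classes, we show that the best exponent of $1/\log n$ in the mean absolute error, uniformly over all covariate distributions, is

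$$\min\big\{|\rho|,\ \kappa(\Theta),\ (|\rho|\vee1)\,\kappa(\mathcal B)\big\}.$$

For bounded curves, an index model on both functions therefore removes the effect of the dimension, with no small ball condition. We show that it does so even in the leading constant. An index model on $\theta$ alone does not improve the exponent of the Lipschitz model when $\rho\ge-1$. When $\rho<-1$, it restores the unconditional rate exactly when the Hölder smoothness of the curves exceeds one.

Section 2 presents the model, the estimators and the main results. Index and Lipschitz models are worked out in Section 3. Section 4 contains the proofs.

## 2 Main results

Let $E$ be a measurable space whose points are measurable. We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in E\times\mathbb R$, and write $P_X$ for the law of $X$. The conditional survival function $\bar F(\cdot|x)$ is assumed continuous, and $q(\alpha|x):=\inf\{y:\bar F(y|x)\le\alpha\}$. Throughout,

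$$L:=\log n,\qquad r:=-\rho>0 .$$

Fix $A>0$. We assume that, for all $x\in E$ and $t\ge1$, the quantile $q(e^{-t}|x)$ is positive and

$$\big|\log q(e^{-t}|x)-g_t(x)\big|\le At^{-r},\qquad\text{where } g_t(x):=\theta(x)\log t+b(x).\tag{2}$$

We call $b$ the log-scale. In the notation of [10], condition (2) holds whenever the auxiliary function $\varepsilon(t|x)=t\ell'(t|x)/\ell(t|x)$ satisfies $|\varepsilon(t|x)|\le Art^{-r}$. For a suitable $A$, centred Gaussian and gamma distributions satisfy (2) with any $r<1$. Weibull, logistic and Gumbel distributions with zero location satisfy it with any $r$. No continuity in $x$ is imposed on the remainder.

Let $\mathcal P$ be the set of all laws of $(X,Y)$ satisfying (2) with $\theta\in\Theta$ and $b\in\mathcal B$. The minimax risk is

$$R_n:=\inf_{\hat\theta_n}\ \sup_{\mathcal P}\ \mathbb E\,|\hat\theta_n(X)-\theta(X)|,$$

where $X$ is independent of the sample. Two assumptions on the classes are considered.

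**(A.1)** $\Theta$ and $\mathcal B$ consist of measurable functions with values in $[\theta_-,\theta_+]$ and $[-B,B]$ respectively, where $0<\theta_-<\theta_+$ and $B>0$. Each class contains all constants in that interval. Each has a countable subclass such that every member of the class is a pointwise limit of a sequence from the subclass.

**(A.2)** $\mathcal B$ is convex.

Following [17], a class $\mathcal F$ is said to $\gamma$-shatter $x_1,\dots,x_N$ if there are reals $w_1,\dots,w_N$ with the following property: for every $\sigma\in\{-1,1\}^N$, some $f_\sigma\in\mathcal F$ satisfies $\sigma_i(f_\sigma(x_i)-w_i)\ge\gamma$ for all $i$. Let $s_{\mathcal F}(N)$ be the supremum of the $\gamma>0$ for which some $N$ points are $\gamma$-shattered, with $\sup\emptyset=0$. The resolution exponent of $\mathcal F$ is

$$\kappa(\mathcal F):=\liminf_{N\to\infty}\frac{\log(1/s_{\mathcal F}(N))}{\log\log N}\in[0,\infty].\tag{3}$$

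We shall use the covering bound of [2], see also [3, Theorem 12.8]. If a uniformly bounded class does not $\epsilon/4$-shatter any $d$ points, then its restriction to any $N$ points is covered by at most

$$\exp\{Cd\log^2(2+N/\epsilon)\}\tag{4}$$

balls of radius $\epsilon$ in the supremum norm, where $C$ depends only on the uniform bound.

**The estimators.** Kernel smoothing is replaced by a search step, adapted from the patching algorithms of multi-group learning [13, 21]. Its inputs are:

- a step $\eta>0$ and an interval $I$ with endpoints in $\eta\mathbb Z$, giving the grid $\mathcal U=I\cap\eta\mathbb Z$;
- a finite dictionary $\mathcal N$ of $I$-valued functions on $E$;
- nonnegative scores $W_u(x,y)$, $u\in\mathcal U$.

Let $\mathcal G$ be the family of sets $\{f\le v\}$ and $\{f\ge v\}$, for $f\in\mathcal N$ and $v\in\mathcal U$. For each $u\in\mathcal U$, start from $S=\emptyset$. Replace $S$ by $S\cup G$ or $S\setminus G$, with $G\in\mathcal G$, as long as such a move increases

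$$J_u(S):=\frac1n\sum_{i=1}^n\big(1-W_u(X_i,Y_i)\big)\mathbb I\{X_i\in S\}$$

by more than $\eta^4$. The first admissible move in a fixed order is used. Denote the final set by $S_u$ and put

$$\hat f(x):=\min\{u\in\mathcal U:x\in S_u\},\qquad\min\emptyset:=\max I.\tag{5}$$

With $W_u(x,y)=e^t\,\mathbb I\{y>e^u\}$, this yields an estimator $\hat g_t$ of $g_t$. Our first estimator of $\theta$ is the log-spacing

$$\hat\theta_{t_1,t_2}:=\frac{\hat g_{t_2}-\hat g_{t_1}}{\log(t_2/t_1)}.\tag{6}$$

When $r>1$, the error made on the scale can be reduced further. Given an estimator $\tilde g$ of $g_\tau$, a margin $s>0$ and an integer $m\ge1$, define

$$\chi_u(z;x,y):=\frac{1-e^z\,\mathbb I\{y>e^{\tilde g(x)+s}(z/\tau)^u\}}{z},\qquad \lambda_j:=\frac{2(-1)^{j-1}(m!)^2}{(m-j)!\,(m+j)!},$$

$$\psi_u(x,y):=\sum_{j=1}^m\lambda_j\big\{\chi_u(2\tau j^2;x,y)-\chi_u(\tau j^2;x,y)\big\}.\tag{7}$$

The $\lambda_j$ are the weights of Richardson extrapolation to zero from the nodes $j^2$. They make the conditional mean of $\psi_u$ nearly proportional to $u-\theta(x)$, and insensitive to the error in $\tilde g$ to order $m$. Our second estimator applies (5) to a rescaled version of this score. It is an instance of the higher-order orthogonality used in [16, 20] for partially linear models. Here, the order has to grow with $n$ in two of the regimes below. All estimators of $\theta$ are truncated to $[\theta_-,\theta_+]$.

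The first result gives the minimax exponent.

**Theorem 1.** *Under model (2), suppose* **(A.1)** *and* **(A.2)** *hold. Then*

$$\liminf_{n\to\infty}\frac{\log(1/R_n)}{\log\log n}=\min\big\{r,\ \kappa(\Theta),\ (r\vee1)\,\kappa(\mathcal B)\big\}.$$

*If the lower limit (3) is a limit for both classes, so is the left-hand side. The inequality "$\ge$" does not require* **(A.2)**.

When both classes are small enough, the exact asymptotic risk is available. Let $K:=\min_{u>0}(1+e^u)/u\approx3.591$.

**Theorem 2.** *Under model (2), suppose* **(A.1)** *holds, $\kappa(\Theta)>r$ and $\kappa(\mathcal B)>r$. Then*

$$R_n\sim KAr\,(\log n)^{-r}\qquad\text{as } n\to\infty.$$

Theorem 2 applies in particular when $E$ is a single point. Under its assumptions, the covariate thus has no first-order cost. The next result gives the exact order of the risk when the log-scale class may be large.

**Theorem 3.** *Under model (2), suppose* **(A.1)** *and* **(A.2)** *hold, $\kappa(\Theta)>r$, and $s_{\mathcal B}(N)\asymp(\log N)^{-\kappa}$ for some $\kappa\in(0,\infty)$. Then $R_n\asymp\varrho_n$, where*

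$$\varrho_n:=\begin{cases}L^{-r}&\text{if } r\le1,\ \kappa\ge r,\\ L^{-\kappa}/\log L&\text{if } r\le1,\ \kappa<r,\\ L^{-r}&\text{if } r>1,\ \kappa>1,\\ L^{-r}\,(\log L/\log\log L)^{2r}&\text{if } r>1,\ \kappa=1,\\ (L^{-\kappa}\log L)^{r}&\text{if } r>1,\ \kappa<1.\end{cases}$$

The lower bounds in Theorem 3 use only constant functions $\theta$. Knowing that the tail-coefficient does not depend on the covariate therefore does not improve these rates. The least favourable laws are built from a truncated stable frailty. The closest earlier work we know on this point is [15], where rates are studied for the shape of an exact Weibull mixture without covariate. The use of polynomial approximation to build least favourable priors follows [19].

These results concern an integrated loss and the least favourable covariate distribution. A particular covariate distribution may allow faster rates. The estimators use the classes and the constants of the model, and their dictionaries are large, so we make no claim of computational efficiency.

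## 3 Examples

Let $E$ be a subset of the unit ball of a separable Hilbert space, and fix $k\ge1$. The *index class* consists of the functions

$$x\mapsto g(\langle\beta_1,x\rangle,\dots,\langle\beta_k,x\rangle),\qquad\|\beta_j\|\le1,$$

where the link $g$ has a given Lipschitz constant and values in a given compact interval. The directions and the link are unknown.

On a metric space, the *Lipschitz class* consists of all functions with a given positive Lipschitz constant and values in a given compact interval of positive length. Let $E_\kappa$ be the unit ball of the Hölder space of order $\kappa>0$ on $[0,1]$, with the uniform distance. For integer $\kappa$, the derivative of order $\kappa-1$ is required to be Lipschitz. The set $E_\kappa$ lies in the unit ball of $L^2([0,1])$.

**Proposition 1.** *The index class has an infinite resolution exponent. The Lipschitz class $\mathcal F$ on $E_\kappa$ is convex and satisfies $s_{\mathcal F}(N)\asymp(\log N)^{-\kappa}$. Both classes contain the constants and are separable in the supremum norm.*

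Theorem 2 then answers the question raised in [10], for bounded curves and the integrated loss.

**Corollary 1.** *Under model (2), if $\Theta$ and $\mathcal B$ are index classes, then $R_n\sim KAr(\log n)^{-r}$ for every $r>0$.*

No semi-metric has to be selected, and $X$ needs no small ball or linearity condition. Theorems 1 and 3 describe what remains when the scale has no index structure.

**Corollary 2.** *Under model (2), let $E=E_\kappa$ and let $\mathcal B$ be a Lipschitz class.*

*(i) If $\Theta$ is a Lipschitz class, then $R_n=(\log n)^{-\min(r,\kappa)+o(1)}$.*

*(ii) If $\Theta$ is an index class, or the class of constants, then $R_n\asymp\varrho_n$.*

Take for instance curves of smoothness $\kappa=1/2$. If $\rho=-1$, the exponent is $1/2$ in both cases. If $\rho=-2$, an index model on $\theta$ raises it from $1/2$ to $1$, and an index model on both functions raises it to $2$.

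## 4 Proofs

In this section $n$ is large. The positive constants $c$ and $C$ may change from line to line, and depend neither on $n$ nor on the law in $\mathcal P$.

### 4.1 Preliminary results

Lemmas 1–5 concern upper bounds. We assume there that **(A.1)** holds and that, for some $\kappa_1,\kappa_2\in(0,\infty)$,

$$s_\Theta(N)=O((\log N)^{-\kappa_1}),\qquad s_{\mathcal B}(N)=O((\log N)^{-\kappa_2}).\tag{8}$$

We put $\sigma_n:=L^{-\kappa_1}\log L+L^{-\kappa_2}$.

Each step of a construction uses a fresh sample of size $n$, and is analysed conditionally on the earlier ones. The number of steps is bounded and $R_n$ is nonincreasing, so this convention does not affect the theorems.

An estimator $\hat f$ of $f$ has *accuracy* $\delta_n$ if, for some $\omega>0$ and all large $n$,

$$\sup_{\mathcal P}\mathbb P\big(|\hat f(X)-f(X)|>\delta_n\big)\le n^{-\omega}.$$

An estimator of $\theta$ with accuracy $\delta_n$ has risk at most $\delta_n+\theta_+n^{-\omega}$.

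The first lemma provides the dictionaries, by the classical double sampling argument.

**Lemma 1.** *Let $(\mathcal F,\kappa)$ be $(\Theta,\kappa_1)$ or $(\mathcal B,\kappa_2)$, and let $\xi\in(0,1/3)$. From $X_1,\dots,X_n$, one can build $\mathcal N\subset\mathcal F$ with $\log|\mathcal N|\le n^{2\xi}$ and the following property. For every $P_X$ and every $f\in\mathcal F$, with probability at least $1-1/n$, some $f'\in\mathcal N$ satisfies*

$$P_X(|f-f'|>CL^{-\kappa})\le n^{3\xi-1}.$$

**Proof of Lemma 1.** Take $\epsilon=CL^{-\kappa}>4s_{\mathcal F}(\lceil n^\xi\rceil)$. By (4), the restriction of $\mathcal F$ to any $2n$ points is covered by at most $\exp(n^{2\xi})$ balls of radius $\epsilon$. Run through the countable subclass $\mathcal F_0$. Keep a function if its supremum distance on the sample to each function already kept exceeds $2\epsilon$. The resulting set $\mathcal N$ has the required size. Since it is finite and $f$ is a pointwise limit of members of $\mathcal F_0$, some member of $\mathcal N$ is within $2\epsilon$ of $f$ on the sample.

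Let $p=n^{3\xi-1}$. Consider the event that some $f'\in\mathcal F_0$ is within $2\epsilon$ of $f$ on the sample, while $P_X(|f-f'|>4\epsilon)>p$. On this event, draw a second sample of size $n$. By Chebyshev's inequality, with conditional probability at least $1/2$ it contains at least $np/2$ points where $|f-f'|>4\epsilon$.

Cover $\mathcal F$ on the pooled sample. One of the centres then differs from $f$ by more than $3\epsilon$ at $np/2$ or more points of the second sample, and at no point of the first. Swap the $i$-th points of the two samples with probability $1/2$, independently in $i$. For a given centre, this configuration has probability at most $2^{-np/2}$. The event thus has probability at most $2\exp(n^{2\xi})2^{-n^{3\xi}/2}\le1/n$. ∎

The second lemma shows that the search step stays within any valid bracket around a member of the dictionary.

**Lemma 2.** *Let $\eta\le1/2$, $|\mathcal U|\le\eta^{-2}$, $M\geq1$ and $0\le W_u\le M$. Assume that $M\log(n|\mathcal N|/\eta)\le cn\eta^9$ for a small enough absolute constant $c$. Suppose there are $f\in\mathcal N$, $\delta>0$ and $E_0\subset E$ with $MP_X(E_0^c)\le\eta^4$ such that, for $x\in E_0$ and $u\in\mathcal U$,*

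$$\mathbb E(W_u|X=x)\ \begin{cases}\ge1+\eta&\text{if } u\le f(x)-\delta,\\ \le1-\eta&\text{if } u\ge f(x)+\delta.\end{cases}\tag{9}$$

*Then, with probability at least $1-1/n$, estimator (5) satisfies $P_X(|\hat f-f|>\delta+2\eta)\le20\eta$.*

**Proof of Lemma 2.** Since $J_u(\emptyset)=0$ and $J_u\le1$, there are at most $\eta^{-4}$ moves. All sets $G\setminus S_u$ and $G\cap S_u$ therefore belong to a deterministic family with log-cardinality at most $C\eta^{-4}\log(|\mathcal N|/\eta)$.

Write $P_n$ for the empirical mean. For $0\le V\le M$, Bernstein's inequality gives $|P_nV-\mathbb EV|\le(\eta/8)\mathbb EV+CMy/(n\eta)$ with probability at least $1-2e^{-y}$. By a union bound, with probability at least $1-1/n$,

$$|P_nV-\mathbb EV|\le(\eta/8)\mathbb EV+\eta^4\tag{10}$$

for all $V=\mathbb I_D$ and $V=W_u\mathbb I_D$, with $D$ in that family and $u\in\mathcal U$.

Fix $u$. Let $v$ be the largest multiple of $\eta$ not exceeding $u-\delta$, and let $D=\{f\le v\}\setminus S_u$. This set is empty if $v\notin\mathcal U$. Otherwise, (9) gives $\mathbb E(W_u\mathbb I_D)\le(1-\eta)P_X(D)+\eta^4$. The stopping rule and (10) yield

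$$\eta^4\ge P_n\{(1-W_u)\mathbb I_D\}\ge(\eta/2)P_X(D)-4\eta^4,$$

so that $P_X(D)\le10\eta^3$.

Similarly, let $v'$ be the smallest multiple of $\eta$ not below $u+\delta$, and let $D'=\{f\ge v'\}\cap S_u$. Then $\mathbb E(W_u\mathbb I_{D'})\ge(1+\eta)(P_X(D')-\eta^4)$. The same argument applied to $P_n\{(W_u-1)\mathbb I_{D'}\}$ gives $P_X(D')\le10\eta^3$.

The union of these sets over $u$ has probability at most $20\eta$. Outside it, $x\in S_u$ when $u\ge f(x)+\delta+\eta$, and $x\notin S_u$ when $u\le f(x)-\delta-\eta$. Hence $|\hat f(x)-f(x)|\le\delta+2\eta$. ∎

**Lemma 3.** *Let $\zeta\in(0,1)$ and $2\le t\le(1-\zeta)L$. Then $g_t$ has an estimator $\hat g_t$ with accuracy $At^{-r}+C\sigma_n$. The constants $C$ and $\omega$ may depend on $\zeta$, but not on $t$.*

**Proof of Lemma 3.** Let $\xi=\zeta/12$ and $\eta=n^{-\xi}$. Form the dictionary of all functions $\theta'\log t+b'$, with $\theta'$ and $b'$ in the two sets given by Lemma 1. Its members take values in an interval of length $O(\log L)$. With probability at least $1-2/n$, one member $f$ is within $C\sigma_n$ of $g_t$ on a set $E_0$ with $P_X(E_0^c)\le2n^{3\xi-1}$.

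Take $W_u=e^t\mathbb I\{y>e^u\}$ and $M=e^t\le n^{1-12\xi}$. The conditional mean of $W_u$ is at least $e^\eta\geq1+\eta$ if $u\le\log q(e^{-t+\eta}|x)$. It is at most $e^{-2\eta}\le1-\eta$ if $u\ge\log q(e^{-t-2\eta}|x)$. By (2), both log-quantiles are within $At^{-r}+C\eta$ of $g_t(x)$. Thus (9) holds with $\delta=At^{-r}+C\sigma_n$.

Finally, $M\log(n|\mathcal N|/\eta)=O(n^{1-10\xi})=o(n\eta^9)$ and $MP_X(E_0^c)\le2n^{-9\xi}\le\eta^4$. Lemma 2 concludes the proof. ∎

The next lemma computes the conditional mean of the score (7). Put $C_0:=6/\theta_-$.

**Lemma 4.** *Suppose $r>1$. Let $\tau,m,s,v$ depend on $n$, with $\tau\to\infty$, $s\tau\to0$ and $v\tau m^4\to0$. Then*

$$\mathbb E(\psi_u|X=x)=(\log2+o(1))\Big(\frac u{\theta(x)}-1\Big)+O\big(\tau^{-r}+(C_0s\tau m)^m\big),$$

*uniformly over $\mathcal P$ and over all $x,u$ such that $|\tilde g(x)-g_\tau(x)|\le s$ and $|u-\theta(x)|\le2v$.*

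**Proof of Lemma 4.** For $y>0$, define $h$ by $g_h(x)=\log y$. Applying (2) at $t=h(1\pm Ch^{-r})$, with $C$ large, shows that

$$-\log\bar F(y|x)=h+O(h^{1-r})\qquad\text{as } h\to\infty.$$

Put $a=u/\theta(x)-1$ and $1+w=\exp\{(\tilde g(x)+s-g_\tau(x))/\theta(x)\}$. Then $|a|\le Cv$ and $0\le w\le3s/\theta_-$. At the threshold $y=e^{\tilde g(x)+s}(z/\tau)^u$, we have $h=(1+w)z(z/\tau)^a$. For $z\in[\tau,2\tau m^2]$, it follows that $-\log\bar F(y|x)=z+wz+\Delta$, where

$$\Delta=(1+w)az\log(z/\tau)+O\big(a^2z\log^2(2m)+z^{1-r}\big)=o(1).$$

Expanding $e^{-\Delta}$ gives

$$\mathbb E(\chi_u(z;X,Y)|X=x)=\frac{1-e^{-wz}}z+(1+w)ae^{-wz}\log\frac z\tau+O\big(a^2z\log^2(2m)+z^{-r}\big).\tag{11}$$

Since $|\lambda_j|\le2$ and $\sum j^{-2r}<\infty$, the remainders contribute $O(a^2\tau m^4+\tau^{-r})=o(|a|)+O(\tau^{-r})$ to the mean of (7).

To handle the two main terms, note that $\lambda_j=\prod_{i\le m,\,i\ne j}i^2/(i^2-j^2)$. Hence $G(y):=\sum_j\lambda_je^{-yj^2}$ is the survival function of $\sum_{j\le m}e_j/j^2$, where the $e_j$ are independent standard exponential variables. This has three consequences, uniformly in $m$:

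- $G$ is 1-Lipschitz, since $e_1$ has a density bounded by 1;
- $G(y)\le Ce^{-y/2}$, by Markov's inequality;
- $1-G(y)\le m!\,y^m$, by bounding the joint density of the $e_j/j^2$ by $(m!)^2$ on a simplex.

The first term of (11) contributes $\int_0^w\{G(2\tau y)-G(\tau y)\}\,dy$. Its modulus is at most $w\,m!\,(2\tau w)^m\le(C_0s\tau m)^m$.

The second term contributes $(1+w)a\{G(2w\tau)\log2+\Gamma(2w\tau)-\Gamma(w\tau)\}$, where, by Frullani's formula,

$$\Gamma(y):=\sum_j\lambda_je^{-yj^2}\log j^2=\int_0^\infty\frac{e^{-t}G(y)-G(y+t)}t\,dt.$$

The properties of $G$ give $|\Gamma(y)-\Gamma(0)|\le\int_0^\infty\min(2y,4t,Ce^{-t/2})\,dt/t$. This bound does not depend on $m$ and tends to zero with $y$. Since $w\tau\to0$, the second contribution is $(\log2+o(1))a$. ∎

**Lemma 5.** *Suppose that $r>1$ and that $\theta$ has an estimator $\tilde\theta$ with accuracy $v$. Let $s=A\tau^{-r}+C\sigma_n$ be the accuracy given by Lemma 3 for $t=\tau$ and $\zeta=1/2$. There is $c_0>0$ such that, if*

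$$\tau\to\infty,\qquad\tau m^2\le c_0L,\qquad s\tau\to0,\qquad v\tau m^4\to0,$$

*then $\theta$ has an estimator with accuracy $C\{\tau^{-r}+(C_0s\tau m)^m+L^{-\kappa_1}\}$.*

**Proof of Lemma 5.** Take $\tilde g=\hat g_\tau$, and let $\mathcal N\subset\Theta$ be given by Lemma 1 with $\xi=1/6$. By Markov's inequality, there is $\omega\in(0,1/2)$, not depending on $\tau$ or $m$, such that the following holds with probability at least $1-3n^{-\omega}$. For some $f\in\mathcal N$ and some $E_0$ with $P_X(E_0^c)\le3n^{-\omega}$,

$$|\tilde\theta-\theta|\le v,\qquad|\tilde g-g_\tau|\le s,\qquad|f-\theta|\le CL^{-\kappa_1}\qquad\text{on } E_0 .$$

Let $\eta=n^{-\omega/10}$ and $c_0=\omega/30$. Then $|\psi_u|\le M':=4me^{2\tau m^2}\le Ln^{\omega/15}$. Define

$$W_u(x,y)=\begin{cases}2&\text{if } u<\tilde\theta(x)-v,\\ 1-\psi_u(x,y)/M'&\text{if } |u-\tilde\theta(x)|\le v,\\ 0&\text{if } u>\tilde\theta(x)+v.\end{cases}$$

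Let $x\in E_0$ and $|u-\theta(x)|\ge\delta':=C\{\tau^{-r}+(C_0s\tau m)^m\}$, with $C$ large. In the middle case, Lemma 4 shows that $\mathbb E(\psi_u|X=x)$ has the sign of $u-\theta(x)$ and modulus at least $\tau^{-r}\ge\eta M'$. In the first case $u<\theta(x)$, and in the last case $u>\theta(x)$. Hence (9) holds with $\delta=\delta'+CL^{-\kappa_1}$.

The other conditions of Lemma 2 hold with $M=2$, since $n^{1/3}=o(n\eta^9)$ and $6n^{-\omega}\le\eta^4$. ∎

We now turn to lower bounds, for which (8) is no longer assumed.

**Lemma 6.** *Under* **(A.1)**, *(i) $R_n\ge(1+o(1))KArL^{-r}$, and (ii) $R_n\ge s_\Theta(n^3)/3$.*

**Proof of Lemma 6.** (i) Let $X$ be deterministic. Put $\theta_0=(\theta_-+\theta_+)/2$, $T=L+\sqrt L$ and $\delta=KArT^{-r}$. Define two laws of $Y$ by

$$\log q_\pm(e^{-t})=\theta_0\log t\pm\{\delta\log(t/T)+AT^{-r}-At^{-r}\}\,\mathbb I\{t>T\},\qquad t>0.$$

Both right-hand sides are continuous and strictly increasing. We check (2) with $\theta=\theta_0\pm\delta$ and $b=\pm(AT^{-r}-\delta\log T)=o(1)$. It is clear for $t>T$. For $t\le T$, it reduces to $\delta\log(T/t)\le A(T^{-r}+t^{-r})$. This is the inequality $Ku\le1+e^u$ at $u=r\log(T/t)$.

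The two laws agree below their common quantile of order $e^{-T}$. The total variation distance between the two samples is thus at most $ne^{-T}\to0$. Le Cam's two-point bound gives $R_n\ge(1-o(1))\delta$.

(ii) Suppose that $\Theta$ $\gamma$-shatters $N=n^3$ points, and let $X$ be uniform on them. Draw $\sigma$ uniformly from $\{-1,1\}^N$, and let $q(e^{-t}|x)=t^{f_\sigma(x)}$. Kullback–Leibler divergences between these Weibull laws are uniformly bounded. The mutual information between $\sigma$ and the sample is therefore at most $Cn$.

Estimate $\sigma_i$ by the sign of $\hat\theta_n(x_i)-w_i$, and let $\bar p$ be the error probability averaged over $i$. Let $\mathcal H$ be the binary entropy. The independence of the $\sigma_i$, Fano's inequality and concavity give $N(\log2-\mathcal H(\bar p))\le Cn$. Hence $\bar p\ge1/3$. Each error costs at least $\gamma$, so that $R_n\ge\gamma/3$. ∎

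The next lemma builds two mixing distributions, concentrated near 1, which hide a change of the Weibull shape. For a finite signed measure $\mu$, write $\mathcal L\mu(z)=\int e^{-zv}\mu(dv)$, and let $\|\mu\|$ be its total variation norm.

**Lemma 7.** *Let $\epsilon>0$ and $s=s_n\in[L^{-2},1/10]$. Suppose that either*

*(a) $\delta=c\min(s^r,\,s/\log L)$, or*

*(b) $r>1$, $s\asymp L^{-\kappa}$ for some $\kappa\in(0,1]$, and $\delta=c\varrho_n$.*

*Put $\Psi(z)=s^{-\delta}z^{1-\delta}$. If $c$ is small enough, there are probability measures $\mu_0$ on $[1-s,1+2s]$ and $\mu_1$ on $[1,1+2s]$ such that*

$$\big|\log\mathcal L\mu_0(z)-\log\mathcal L\mu_1(\Psi(z))\big|\le\epsilon z^{1-r},\qquad1/2\le z\le3L.\tag{12}$$

**Proof of Lemma 7.** The constants $C$ below do not depend on $c\le1$. In both cases $\delta\log L\le cs$ for large $n$. Hence, on $[1/2,6L/s]$,

$$|\Psi(z)-z|\le C\delta z\log L\le sz/4,\qquad\Psi'(z)\ge1-s/2.\tag{13}$$

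*Step 1: truncation of a stable law.* Let $U$ be a positive stable variable with $\mathbb Ee^{-zU}=e^{-\Psi(z)}$, see [8, Section XIII.6], and let $D=U-1-s$. For $1\le t\le1/s$, the variable $e^{\Psi(t)-tU}$ has mean 1 and variance

$$\exp\{2\Psi(t)(1-2^{-\delta})\}-1\le C\delta t.$$

By (13), this variable is at most $e^{-t(D+3s/4)}$. Restricting its squared deviation from 1 to $\{D>0\}$, we obtain

$$\mathbb E\min(1,t^2D_+^2)\le C\delta t,\qquad\mathbb P(D>0)\le C\delta/s,\tag{14}$$

where the second bound uses $t=1/s$.

From now on, $z\in[1/2,3L]$. Chernoff's bound with $y=2L/s$, together with (13), gives

$$\mathbb E(e^{-zU};U<1-s)\le e^{y(1-s)-\Psi(z+y)}\le e^{-\Psi(z)}/n .$$

Let $\mu$ be the sub-probability law of $U\vee(1-s)$ on the event $\{D\le0\}$, and let $\Phi(z)=\mathbb E(e^{-zD};D>0)$. Consider any signed measure $\nu$ on $[1+s,1+2s]$, and write $\mathcal L\nu(z)=e^{-(1+s)z}\tilde\Phi(z)$. Splitting $\mathbb Ee^{-zU}$ according to the sign of $D$, we get

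$$e^{\Psi(z)}\big|\mathcal L(\mu+\nu)(z)-e^{-\Psi(z)}\big|\le1/n+e^{-3sz/4}|\Phi(z)-\tilde\Phi(z)|.\tag{15}$$

*Step 2: case (a).* Let $\nu$ put mass $\mathbb P(D>0)$ at $1+s$. Let $\mu_0=\mu+\nu$, and let $\mu_1$ be the unit mass at 1. By (14), the right-hand side of (15) is at most $1/n+C(\delta/s)e^{-3sz/4}$. This bound is $o(1)$, and it is at most $1/n+C\delta s^{-(r\vee1)}z^{1-r}$. Thus (12) holds for small $c$.

*Step 3: a polynomial approximation of $\Phi$ in case (b).* Let $p=\lceil2r\rceil$, $d=2pm$ and $h=s/(pd)$. The integer $m$ and a length $T$ are given by

$$\begin{aligned}&m=\lfloor c_1\log L\rfloor,&&T=p/h&&\text{if } \kappa<1,\\ &m=\lfloor c_1\log L/\log\log L\rfloor,&&T=3L&&\text{if } \kappa=1,\end{aligned}$$

where $c_1$ is fixed in Step 4, before $c$ is chosen. Put $\tau=T/m^2$. Then $\tau^{-r}\asymp\varrho_n$, $1\le\tau\le1/s$, and $sT$ is bounded away from zero.

The numbers $a_j=T\sin^2(j\pi/(2m+1))$, $1\le j\le m$, satisfy $a_j\ge4\tau j^2/9$ and $a_1\le3\tau$. Moreover,

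$$\prod_{j=1}^m\Big(1-\frac{T\sin^2\vartheta}{a_j}\Big)=\frac{\sin((2m+1)\vartheta)}{(2m+1)\sin\vartheta}.$$

Let $z_1,\dots,z_d$ list the $a_j$, each repeated $2p$ times, and let $\pi_j(y)=\prod_{i\le j}(1-y/z_i)$, with $\pi_0=1$. The identity above yields

$$|\pi_d(y)|\le\min(1,\tau/y)^p\le(\tau/y)^{r-1},\qquad0<y\le T.\tag{16}$$

Let $\Xi_j=\sum_{i\le j}e_i/z_i$, where the $e_i$ are standard exponential variables, independent of each other and of $U$. For $u\ge0$, let $N(u)=\max\{0\le j\le d:\Xi_j\le u\}$. For $y\ge0$,

$$e^{-yu}=\sum_{j<d}\pi_j(y)\,\mathbb P(N(u)=j)+\pi_d(y)\,\mathbb E\big(e^{-y(u-\Xi_d)};\,\Xi_d\le u\big).\tag{17}$$

To verify (17), take Laplace transforms in $u$, with variable $\beta$. The resulting identity is obtained by iterating

$$\frac1{\beta+y}=\frac1{\beta+z_i}+\frac{z_i-y}{\beta+z_i}\cdot\frac1{\beta+y},\qquad i=1,\dots,d.$$

Define $Q(y)=\mathbb E(\pi_{N(D)}(y);D>0)$. This is a polynomial of degree at most $d$, with $Q(0)=\mathbb P(D>0)$. The node $a_1$ appears at least twice, so that $\mathbb P(\Xi_d\le u)\le\min(1,9\tau^2u^2)$. From (14), (16) and (17),

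$$|\Phi(y)-Q(y)|\le|\pi_d(y)|\,\mathbb P(\Xi_d\le D)\le C\delta\tau^ry^{1-r},\qquad0<y\le T.\tag{18}$$

*Step 4: from the polynomial to a measure.* Let $\phi(z)=h^{-1}\sum_{i=1}^p(1-e^{-hz})^i/i$. Then $\phi'(z)=1-(1-e^{-hz})^p$, and

$$0\le1-\phi(z)/z\le(hz)^p,\qquad\frac z{1+sz}\le\phi(z)\le\min(z,p/h)\le T.$$

The function $\phi$ is the Laplace transform of a signed measure on $[0,ph]$, with norm at most $H:=2^{p+1}/h$. Since $dph=s$, the choice $\tilde\Phi=Q\circ\phi$ defines a signed measure $\nu$ on $[1+s,1+2s]$, with total mass $\mathbb P(D>0)$.

For $x,\beta\in[0,1]$, one has $x^\beta-x\le1-\beta$. Therefore $|\Phi(z)-\Phi(\phi(z))|\le C(\delta/s)(sz/m)^p$. Besides, $s^{-r}m^{-p}\le(\tau/(sT))^r\le C\tau^r$. Combining these bounds with (18) gives

$$e^{-3sz/4}|\Phi(z)-\tilde\Phi(z)|\le C\delta\tau^rz^{1-r}(1+sz)^{p+r}e^{-3sz/4}\le C\delta\tau^rz^{1-r}.\tag{19}$$

Using $a_j\ge4Tj^2/(9m^2)$ and $m^m/m!\le e^m$, we also have

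$$\|\nu\|\le\mathbb P(D>0)\prod_{i\le d}(1+H/z_i)\le C(\delta/s)\{C(1+H/T)\}^{2pm}.$$

The ratio $H/T$ is constant if $\kappa<1$, and it is at most $Cm$ if $\kappa=1$. We can thus fix $c_1$ so that the last factor is at most $s^{-(r-1)/2}$. Since $\delta s^{-r}$ is bounded by a power of $\log L$, it follows that

$$\|\nu\|\,\delta s^{-r}\log L\to0.\tag{20}$$

*Step 5: conclusion in case (b).* Write $\nu=\nu_+-\nu_-$, and let $\mathbf 1$ be the unit mass at 1. The positive measures $\mu+\nu_+$ and $\mathbf 1+\nu_-$ both have mass $1+\|\nu_-\|$. Let $\mu_0$ and $\mu_1$ be their normalizations.

By (13), $(1+s)\min(z,\Psi(z))\ge\Psi(z)+sz/4$. The mean value theorem then gives

$$e^{\Psi(z)}|\mathcal L\nu_-(z)-\mathcal L\nu_-(\Psi(z))|\le C\|\nu\|\,\delta z(\log L)e^{-sz/4}\le C\|\nu\|\,\delta s^{-r}(\log L)\,z^{1-r}.$$

Add this bound to (15), and use (19), (20) and $\mathcal L(\mathbf 1+\nu_-)(\Psi(z))\ge e^{-\Psi(z)}$. We obtain

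$$\Big|\frac{\mathcal L\mu_0(z)}{\mathcal L\mu_1(\Psi(z))}-1\Big|\le(Cc+o(1))z^{1-r}.$$

Since $z^{1-r}$ is bounded, (12) follows for small $c$. ∎

**Lemma 8.** *Suppose* **(A.1)** *and* **(A.2)** *hold. Let $s$ and $\delta$ be as in Lemma 7, for a small enough $\epsilon$. If $3\theta_+s<s_{\mathcal B}(n^3)$, then $R_n\ge\theta_-\delta/3$.*

**Proof of Lemma 8.** Let $N=n^3$, and let $x_1,\dots,x_N$ be $\gamma$-shattered by $\mathcal B$, with $\gamma=3\theta_+s$. For $a\in\mathbb R^N$ with sign vector $\sigma$,

$$\sum_ia_if_\sigma(x_i)\ge\sum_ia_iw_i+\gamma\|a\|_1.$$

By separation, the convex hull of the vectors $(f_\sigma(x_i))_i$ contains the cube $\prod_i[w_i-\gamma,w_i+\gamma]$. By **(A.2)**, every point of this cube is the restriction of a member of $\mathcal B$.

Define $\Lambda$ on $[0,3L]$ by $\mathcal L\mu_1(\Lambda(z))=\mathcal L\mu_0(z)$. The derivative of $-\log\mathcal L\mu_1$ is at least 1, so (12) gives $|\Lambda(z)-\Psi(z)|\le\epsilon z^{1-r}$ on $[1/2,3L]$. Extend $\Lambda$ continuously by making $\Lambda-\Psi$ affine on $[3L,6L]$ and zero beyond $6L$. By (13), $\Lambda$ is strictly increasing, and

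$$|\Lambda(z)/\Psi(z)-1|\le C\epsilon z^{-r}\,\mathbb I\{z\le6L\},\qquad z\ge1/2.\tag{21}$$

Put $\theta_0=\theta_-$ and $\theta_1=\theta_0/(1-\delta)\le\theta_+$. Let $X$ be uniform on the $x_i$. Under hypothesis $k\in\{0,1\}$, draw $V_1,\dots,V_N$ independently from $\mu_k$. For $y>0$ and $z=(ye^{-w_i})^{1/\theta_0}$, set

$$\bar F(y|x_i)=\begin{cases}\exp(-V_iz)&\text{if } k=0,\\ \exp(-V_i\Lambda(z))&\text{if } k=1.\end{cases}$$

We check that these laws belong to $\mathcal P$. For $k=0$, (2) holds with no remainder, $\theta=\theta_0$ and $b(x_i)=w_i-\theta_0\log V_i$.

For $k=1$ and $t\ge1$, let $z$ solve $V_i\Lambda(z)=t$. Then

$$\log q(e^{-t}|x_i)=\theta_1\log t+\big\{w_i+\theta_1(\delta\log s-\log V_i)\big\}+\theta_1\log\frac{\Psi(z)}{\Lambda(z)}.$$

For small $\epsilon$, (13) and (21) show that $z>1/2$, and that $t\le2z$ whenever $z\le6L$. The last term thus has modulus at most $C\epsilon t^{-r}\le At^{-r}$.

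Under both hypotheses $|b(x_i)-w_i|\le3\theta_+s$, so that $b$ extends to a member of $\mathcal B$. Outside the $x_i$, take exact Weibull laws with parameters $\theta_k$ and $b(x)$.

With probability at least $1-1/n$, the $n$ observed covariates are distinct. Given such covariates, and after averaging over the $V_i$, the responses are independent. On the $z$ scale, their survival function is $\mathcal L\mu_0$ if $k=0$ and $\mathcal L\mu_1\circ\Lambda$ if $k=1$. These functions agree on $[0,3L]$, and $\mathcal L\mu_0(3L)\le n^{-2}$. The two averaged laws of the sample are therefore within $2/n$ in total variation. Le Cam's bound, applied to $\int\hat\theta_n\,dP_X$, gives

$$R_n\ge(\theta_1-\theta_0)(1-2/n)/2\ge\theta_-\delta/3.\qquad∎$$

### 4.2 Proofs of main results

**Proof of Theorem 1.** *Lower bound on the risk.* Let $s=\min\{1/10,\ s_{\mathcal B}(n^3)/(4\theta_+)\}$. If $s\ge L^{-2}$, Lemmas 7(a) and 8 give $R_n\ge c\min(s^r,s/\log L)$. If $s<L^{-2}$, the same bound follows from Lemma 6(i). Together with Lemma 6,

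$$R_n\ge c\max\big\{L^{-r},\ s_\Theta(n^3),\ \min(s^r,s/\log L)\big\}.\tag{22}$$

Since $s_{\mathcal F}$ is nonincreasing, the lower limit (3) is unchanged along $N=n^3$. This proves "$\le$" in the theorem. If (3) is a limit for both classes, (22) gives the same inequality for the upper limit.

*Upper bound on the risk.* There is nothing to prove if $\kappa(\Theta)$ or $\kappa(\mathcal B)$ is zero. Otherwise, (8) holds for all positive $\kappa_1<\kappa(\Theta)$ and $\kappa_2<\kappa(\mathcal B)$. By Lemma 3, estimator (6) with $t_1=L/4$ and $t_2=L/2$ has accuracy

$$v_0=C(L^{-r}+\sigma_n).\tag{23}$$

This settles the case $r\le1$.

If $r>1$, take $\tau=L^\beta$ with $0<\beta<\min(1,\kappa_1,\kappa_2)$, and apply Lemma 5 with $v=v_0$. Both $s\tau$ and $v\tau$ are bounded by a negative power of $L$. For a large fixed $m$, we obtain the accuracy

$$v_1=C(L^{-r\beta}+L^{-\kappa_1}).\tag{24}$$

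Letting $\beta$, $\kappa_1$ and $\kappa_2$ increase to their bounds gives the exponent $\min\{r,\kappa(\Theta),r\kappa(\mathcal B)\}$. Convexity has not been used in this part. ∎

**Proof of Theorem 2.** The lower bound is Lemma 6(i). For the upper bound, take $\kappa_1,\kappa_2>r$ in (8), so that $\sigma_n=o(L^{-r})$. Let $u_*$ attain the minimum defining $K$, and put $t_2=(1-\zeta)L$ and $t_1=t_2e^{-u_*/r}$. By Lemma 3, estimator (6) has accuracy

$$\frac r{u_*}\big\{A(t_1^{-r}+t_2^{-r})+C\sigma_n\big\}=KAr(1-\zeta)^{-r}L^{-r}+o(L^{-r}).$$

Letting $\zeta\to0$ concludes the proof. ∎

**Proof of Theorem 3.** In the first three cases, the lower bound follows from (22). In the last two, it follows from Lemmas 7(b) and 8, with $s=s_{\mathcal B}(n^3)/(4\theta_+)\asymp L^{-\kappa}$.

For the upper bounds, take $\kappa_1>r$ and $\kappa_2=\kappa$ in (8), so that $\sigma_n=O(L^{-r}+L^{-\kappa})$.

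*Case $r\le1$.* If $\kappa\ge r$, use (23). If $\kappa<r$, use (6) with $t_1=L^{\kappa/r}$ and $t_2=L/2$. The numerator has accuracy $CL^{-\kappa}$, and the denominator is of order $\log L$.

*Case $r>1$, $\kappa>1$.* Apply Lemma 5 with $v=v_0$, a fixed $m$, and $\tau=c_0L/m^2$. Both $s\tau$ and $v\tau$ are $O(L^{1-\min(r,\kappa)})$. For $m$ large enough, the accuracy is $CL^{-r}$.

*Case $r>1$, $\kappa\le1$.* Apply Lemma 5 with the pilot accuracy $v=v_1$ of (24), for some $\beta\in(\kappa/r,\kappa)$. In both choices below, $m\to\infty$, $m=O(\log L)$, and $\tau$ is of order $L^\kappa/m$ or $L^\kappa/m^2$. Hence $s\le C_1L^{-\kappa}$ for large $n$, with $C_1$ independent of these choices. Moreover, $s\tau\to0$ and $v\tau m^4\to0$.

If $\kappa<1$, take $m=\lceil r\log L\rceil$ and $\tau=L^\kappa/(eC_0C_1m)$. Then $\tau m^2=o(L)$ and $(C_0s\tau m)^m\le e^{-m}\le L^{-r}$.

If $\kappa=1$, take $m=\lceil2r\log L/\log\log L\rceil$ and $\tau=c_0L/m^2$. Then $(C_0s\tau m)^m\le(C/m)^m\le L^{-r}$.

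In both cases, the accuracy is $C\tau^{-r}\asymp\varrho_n$. ∎

**Proof of Proposition 1.** Both classes contain the constants, and the Lipschitz class is convex. Separability follows from the Arzelà–Ascoli theorem and from the separability of the Hilbert space.

Suppose that the linear forms of norm at most 1 $\gamma$-shatter $N$ points of the unit ball. Averaging over $\sigma$ gives $N\gamma\le\mathbb E\|\sum_i\sigma_ix_i\|\le\sqrt N$, so that $N\le\gamma^{-2}$. The Lipschitz links on $[-1,1]^k$ have metric entropy $O(\gamma^{-k})$ at radius $\gamma$, see [18]. By (4), for $1/N\le\gamma\le1$, the restriction of the index class to $N$ points is thus covered by $\exp(C\gamma^{-k-2}\log^2N)$ balls of radius $\gamma/2$. If these points are $\gamma$-shattered, at least $2^N$ such balls are needed. Hence $s_{\mathcal F}(N)=O(N^{-1/(k+3)})$, and the resolution exponent is infinite.

Consider now the Lipschitz class with constant $L_0$. For small $\gamma$, a finite set is $\gamma$-shattered if and only if its points are at mutual distances at least $2\gamma/L_0$. Necessity follows by comparing the two opposite sign patterns $(+,-)$ and $(-,+)$ on a pair of points. Sufficiency follows by Lipschitz extension and truncation. The logarithm of the largest size of an $\epsilon$-separated subset of $E_\kappa$ is of order $\epsilon^{-1/\kappa}$, see [18]. This gives $s_{\mathcal F}(N)\asymp(\log N)^{-\kappa}$. ∎
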